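# A Short Proof of the Risk Bound for Continual Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual representation learning (CRL) fits new tasks on top of features that were frozen after earlier tasks. Li, Li, Asif and Oymak proved that its excess risk depends only on the complexity of the newly trained parts, and decays at a fast rate when the frozen features suit the new tasks. Their proof derives localized uniform convergence from Bernstein's inequality and then solves an implicit inequality for the risk. We show that none of these steps is needed. One use of Markov's inequality bounds the probability that a worse hypothesis beats a better one on the sample. The exponent is the squared difference of the square roots of their expected total losses, so a union bound gives the theorem directly, with explicit constants. We also shorten the proof of their bound for $T$ sequential tasks and improve its factor $T^2$ to $T(1+\log T)$.

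## 1 Introduction

A continual learner meets its tasks one after another and cannot revisit old data. One way to protect earlier tasks is to freeze their features and let new tasks train only an increment and their own output heads. Li et al. (2022) formalized this as *continual representation learning*. Their main theorem (their Section 4.2, restated in their Appendix B) bounds the risk of empirical risk minimization (ERM) by

$$\mathcal L^\star_{\rm frz}+\widetilde{\mathcal O}\Big(\sqrt{\mathcal L^\star_{\rm frz}\,d/n}+d/n\Big).$$

Here $n$ is the total sample size, $d$ is the dimension of the trainable parts, and $\mathcal L^\star_{\rm frz}$ is the best risk that the frozen features permit. The theorem concerns one hypothesis, yet its proof estimates the risks of all of them. This raises a question.

> *Can the bound be obtained directly, without showing that any empirical risk is close to its mean?*

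We show that it can.

• **A direct proof of the CRL bound.** Consider two sums of $[0,1]$-valued losses on the same independent examples, with means $a\ge b$. We show that the first is at most the second with probability at most $e^{-(\sqrt a-\sqrt b)^2}$. This exponent already has the shape of the desired bound, and the rest of the proof is one observation.

> *ERM does at least as well on the sample as the best hypothesis, and it still does after its losses are rounded down to a finite set.*

• **A sharper sequential bound.** For tasks added one at a time, we track the running average of the excess risks. Its increments form a harmonic sum, which replaces the original induction and saves almost a factor of $T$.

Section 2 reviews earlier arguments, and Sections 3 and 4 state the results. The appendices contain complete proofs, which rely on no result from the literature.

## 2 Related Work

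The closest work concerns fast rates for multiple tasks and elementary analyses of ERM.

**Representation learning theory.** Covering-number bounds for shared representations go back to Baxter (2000). Fast and optimistic rates are often derived from local Rademacher complexities (Bartlett et al., 2005; Srebro et al., 2010), which Yousefi et al. (2018) and Watkins et al. (2023) extend to multiple tasks. That route rests on Talagrand-type concentration. Zakerinia and Lampert (2025) give fast-rate PAC-Bayesian bounds that relate population and empirical multi-task risks. Our setting, our definitions and the Lipschitz estimate for the product cover come from Li et al. (2022).

**Elementary analyses of ERM.** The shortest earlier route to such bounds that we know combines lower brackets with multiplicative Chernoff bounds (Zhang, 2023, Chapter 3, for i.i.d. data). It controls a lower tail for each bracket and an upper tail for the comparator, then combines the two and tunes a parameter. We borrow from it the idea of rounding losses down. Mehta and Williamson (2014) and van Erven et al. (2015) apply the Chernoff method directly to a difference of two losses, as we do. They assume stochastic mixability (the central condition) and control the exponential moment by solving a moment problem. In our setting, boundedness and nonnegativity control it in one line.

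**Poisson races.** The bound $e^{-(\sqrt a-\sqrt b)^2}$ is known for two independent Poisson variables; see Kamath et al. (2015, Appendix A). Lemma 7 is the same computation, carried over to bounded variables by the chord bound of Hoeffding (1963). Our contribution is to notice that it survives arbitrary dependence between the two losses on an example, and that it can then replace the whole concentration and localization argument.

## 3 Performance Bounds for Continual Representation Learning

Write $[T]=\{1,\dots,T\}$, $u_+=\max(u,0)$ and $\log_+u=(\log u)_+$. As in Li et al. (2022), functions are understood to be measurable and the minima below to be attained.

**CRL setting.** Each task $t\in[T]$ has $N$ examples $(x_{ti},y_{ti})$ drawn from a distribution $\mathcal D_t$ on $\mathcal X\times\mathcal Y$. All $n=NT$ examples are independent. We are given a fixed feature map $\phi_{\rm frz}$, a class $\Phi_{\rm new}$ of increments, and a class $\mathbf H$ of real-valued heads. The heads are defined on a subset of Euclidean space that contains every feature $\phi_{\rm frz}(x)+\phi_{\rm new}(x)$. Let $\mathcal F$ consist of the tuples

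$$f=(f_t)_{t\in[T]},\qquad f_t=h_t\circ(\phi_{\rm frz}+\phi_{\rm new}),\qquad h_t\in\mathbf H,\quad \phi_{\rm new}\in\Phi_{\rm new}.$$

The learner solves

$$\hat f\in\arg\min_{f\in\mathcal F}\widehat{\mathcal L}(f),\qquad \widehat{\mathcal L}(f)=\frac1n\sum_{t,i}\ell\big(y_{ti},f_t(x_{ti})\big).\tag{CRL}$$

Two definitions describe the size of the search space and the quality of the frozen features.

**Definition 1 (Metric dimension).** An $\varepsilon$-cover of a function class $\mathbf G$ is a subset that contains, for each $g\in\mathbf G$, some $g'$ with $\sup_z\|g(z)-g'(z)\|_2\le\varepsilon$. Given a scale $\bar C>0$, the metric dimension $\mathcal C(\mathbf G)$ is the least number such that, for every $\varepsilon>0$, some $\varepsilon$-cover has log-cardinality at most $\mathcal C(\mathbf G)\log_+(\bar C/\varepsilon)$.

We write $\log_+$ because a log-cardinality cannot be negative. If the classes come with different scales, $\bar C$ denotes the largest.

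**Definition 2 (Risks and mismatch).** For fixed $f$, let $\mathcal L(f)=\mathbb E\widehat{\mathcal L}(f)$, and set $\mathcal L^\star_{\rm frz}=\min_{f\in\mathcal F}\mathcal L(f)$. Let $\mathcal L^\star$ be the corresponding minimum when the shared feature map ranges over a global class $\Phi\supseteq\phi_{\rm frz}+\Phi_{\rm new}$. The representation mismatch is $\mathrm{MM}_{\rm frz}=\mathcal L^\star_{\rm frz}-\mathcal L^\star$.

**Theorem 3.** *Let $\ell$ take values in $[0,B]$ and be $\Gamma$-Lipschitz in its second argument, and let every head be $L$-Lipschitz. Fix $\varepsilon,\tau>0$ and put*

$$D_\varepsilon=\big(T\mathcal C(\mathbf H)+\mathcal C(\Phi_{\rm new})\big)\log_+(\bar C/\varepsilon).$$

*With probability at least $1-e^{-\tau}$, every solution of (CRL) satisfies*

$$\mathcal L(\hat f)\le\left(\sqrt{\mathcal L^\star_{\rm frz}}+\sqrt{\frac{B(D_\varepsilon+\tau)}{NT}}\right)^2+2\Gamma(L+1)\varepsilon.\tag{1}$$

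**Proof sketch:** Round the losses of $\hat f$ down to one of at most $e^{D_\varepsilon}$ fixed loss functions. The rounded losses still total no more than those of the best hypothesis. By Lemma 7, a fixed loss function whose risk exceeds the square in (1) achieves this with probability at most $e^{-D_\varepsilon-\tau}$. The full proof is in Appendix A.

Choosing $\varepsilon$ and expanding the square gives the original statement.

**Corollary 4 (Main theorem of Li et al., 2022).** *In the setting of Theorem 3, let $B\ge1$ and*

$$D=\big(T\mathcal C(\mathbf H)+\mathcal C(\Phi_{\rm new})\big)\log_+\big(\bar C\,\Gamma(L+1)NT\big).$$

*With probability at least $1-2e^{-\tau}$,*

$$\begin{aligned}\mathcal L(\hat f)&\le\mathcal L^\star_{\rm frz}+2\sqrt{\frac{\mathcal L^\star_{\rm frz}\,B(D+\tau)}{NT}}+\frac{4B(D+\tau)}{NT}\\&=\mathcal L^\star+\mathrm{MM}_{\rm frz}+2\sqrt{\frac{(\mathcal L^\star+\mathrm{MM}_{\rm frz})B(D+\tau)}{NT}}+\frac{4B(D+\tau)}{NT}.\end{aligned}$$

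*The same holds for every $B>0$ if $\Gamma$ is replaced by $\Gamma/B$ in $D$.*

• **Strength of the result.** The case $B=1$ is the theorem in the main text of Li et al. (2022). General $B$ gives their appendix version, with $2$ and $4$ in place of an unspecified constant $C>4$. That version writes $\Gamma$ inside the logarithm for all $B$, but for small $B$ it is false without the normalization (see Appendix A.3). We do not use their assumptions that $\mathcal X$ is bounded and that the feature maps are Lipschitz.

• **What the proof avoids.** The table compares the three arguments, each of which takes a union bound over a finite set.

| | Li et al. (2022) | Brackets and Chernoff bounds | This paper |
|---|---|---|---|
| Probabilistic input | Bernstein's inequality and a variance bound | Upper and lower multiplicative Chernoff bounds | Lemma 7, proved from Markov's inequality |
| Intermediate result | Two-sided localized uniform convergence | One-sided uniform convergence and a comparator bound | None |
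| Final step | Complete a square in the unknown risk and split into cases | Combine the bounds and tune a parameter | Read off (1) |

## 4 Performance Bounds for Tasks Added Sequentially

We next let each task build on the features left by its predecessors.

**Sequential learning setting.** Let $B=1$. Task $t$ has its own increment class $\Phi^t_{\rm new}$, with $\mathcal C(\Phi^t_{\rm new})\le\mathcal C_{\rm new}$. The domain of the heads contains all features that can arise. Starting from $\phi^0=\phi_{\rm frz}$, the learner computes

$$(h^t,\phi^t_{\rm new})\in\arg\min_{h\in\mathbf H,\ \phi_{\rm new}\in\Phi^t_{\rm new}}\ \frac1N\sum_{i=1}^N\ell\big(y_{ti},h\circ(\phi^{t-1}+\phi_{\rm new})(x_{ti})\big)\tag{CRL-SEQ}$$

and freezes $\phi^t=\phi^{t-1}+\phi^t_{\rm new}$.

**Definition 5 (Sequential risks and mismatch).** Let $\mathcal L_t(h,\phi)$ be the risk of $h\circ\phi$ under $\mathcal D_t$. For a frozen map $\psi$, put

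$$R_t(\psi)=\min_{h\in\mathbf H,\ \phi_{\rm new}\in\Phi^t_{\rm new}}\mathcal L_t(h,\psi+\phi_{\rm new}).$$

Let $\phi^{\star,0}=\phi_{\rm frz},\phi^{\star,1},\dots$ be the maps obtained by running (CRL-SEQ) on population risks. Define

$$\mathcal L^{\star,t}_{\rm seq}=R_t(\phi^{\star,t-1}),\qquad \mathcal L^{\star,t}=\min_{h\in\mathbf H,\,\phi\in\Phi}\mathcal L_t(h,\phi),\qquad \mathrm{MM}^{\star,t}_{\rm seq}=\mathcal L^{\star,t}_{\rm seq}-\mathcal L^{\star,t}.$$

The following is Assumption 1 of Li et al. (2022) in this notation.

**Assumption 1 (Compatibility).** There is $\varepsilon_0>0$ such that, for $2\le t\le T$ and every sequence with $\psi^0=\phi_{\rm frz}$ and $\psi^j-\psi^{j-1}\in\Phi^j_{\rm new}$,

$$R_t(\psi^{t-1})-\mathcal L^{\star,t}_{\rm seq}\le\varepsilon_0+\frac1{t-1}\sum_{j=1}^{t-1}\Big(\min_{h\in\mathbf H}\mathcal L_j(h,\psi^j)-\mathcal L^{\star,j}_{\rm seq}\Big).$$

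**Theorem 6.** *Let the loss and heads be as in Theorem 3 with $B=1$, and let Assumption 1 hold. For $\tau>0$, put*

$$u=\frac{(\mathcal C(\mathbf H)+\mathcal C_{\rm new})\log_+(\bar C\,\Gamma(L+1)N)+\tau+2}{N}.$$

*With probability at least $1-Te^{-\tau}$,*

$$\sum_{t=1}^T\big(\mathcal L_t(h^t,\phi^t)-\mathcal L^{\star,t}_{\rm seq}\big)\le T(1+\log T)\,(\varepsilon_0+3\sqrt u).\tag{2}$$

*Equivalently, $\sum_t(\mathcal L_t(h^t,\phi^t)-\mathcal L^{\star,t})$ is at most $\sum_t\mathrm{MM}^{\star,t}_{\rm seq}$ plus the right side of (2).*

**Discussion.** The sequential theorem of Li et al. (2022, Section 6) has the factor $T^2$ and confidence $1-2Te^{-\tau}$. It is vacuous unless $\tau>\log2$, and in that range $u=\widetilde{\mathcal O}(\mathcal C(\mathbf H)+\mathcal C_{\rm new}+\tau)/N$. Since $1+\log T\le T$, Theorem 6 implies it. The bound on the finite-sample cost per task now grows logarithmically in $T$ instead of linearly.

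## 5 Conclusion and Discussion

The CRL risk bound follows from comparing each element of a cover with the best hypothesis on the sample. The slow and fast rates are the two terms that appear when the square in (1) is expanded, so they need no separate localization argument.

**Limitations and future directions.** Like the original theorem, our result requires bounded losses and covers in the supremum norm. It does not replace chaining for classes controlled only through empirical covers. It would be useful to know whether a similarly direct comparison works for such classes.

## References

P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537, 2005.

J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12:149–198, 2000.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

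G. M. Kamath, E. Şaşoğlu and D. Tse. Optimal haplotype assembly from high-throughput mate-pair reads. arXiv:1502.01975, 2015.

Y. Li, M. Li, M. S. Asif and S. Oymak. Provable and efficient continual representation learning. arXiv:2203.02026, 2022.

N. A. Mehta and R. C. Williamson. From stochastic mixability to fast rates. arXiv:1406.3781, 2014.

N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems*, 2010.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. arXiv:1507.02592, 2015.

A. Watkins, E. Ullah, T. Nguyen-Tang and R. Arora. Optimistic rates for multi-task representation learning. *Advances in Neural Information Processing Systems*, 2023.

N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi and G. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. *Journal of Machine Learning Research*, 19, 2018.

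H. Zakerinia and C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. arXiv:2505.15496, 2025.

T. Zhang. *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press, 2023.

## Organization of the Appendix

1. Appendix A proves Theorem 3 and Corollary 4, and explains the normalization by $B$.
2. Appendix B proves Theorem 6.

## Appendix A. Proof of Theorem 3 and Corollary 4

### A.1 Proof of Theorem 3

We first prove the only tail bound that we need.

**Lemma 7 (Race inequality).** *Let $(X_j,Y_j)$, $j\in[n]$, be independent random pairs in $[0,1]^2$, with any dependence allowed inside a pair. If $a=\sum_j\mathbb EX_j$ and $b=\sum_j\mathbb EY_j$ satisfy $a\ge b$, then*

$$\mathbb P\Big(\sum_jX_j\le\sum_jY_j\Big)\le e^{-(\sqrt a-\sqrt b)^2}.$$

**Proof.** Let $s\ge1$ and $x,y\in[0,1]$. Bound the convex functions $s^y$ and $s^{-x}$ by their chords and drop the nonpositive cross term:

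$$s^{y-x}\le\big(1+(s-1)y\big)\big(1-(1-s^{-1})x\big)\le1+(s-1)y-(1-s^{-1})x.$$

By Markov's inequality, independence and $1+v\le e^v$,

$$\mathbb P\Big(\sum_jX_j\le\sum_jY_j\Big)\le\prod_j\mathbb E\,s^{Y_j-X_j}\le e^{(s-1)b-(1-s^{-1})a}.$$

Take $s=\sqrt{a/b}$, or let $s\to\infty$ if $b=0$. ∎

**Proof of Theorem 3.** Dividing $\ell$ and $\Gamma$ by $B$, we may assume $B=1$. Put $\delta=\Gamma(L+1)\varepsilon$.

**• Step 1: Cover.** Restrict the heads and the increment to the $\varepsilon$-covers of Definition 1. This gives a set $\mathcal F_\varepsilon\subseteq\mathcal F$ of size at most $e^{D_\varepsilon}$. Every $f=(h_t\circ\phi)_t\in\mathcal F$ has a neighbor $g=(h'_t\circ\phi')_t\in\mathcal F_\varepsilon$ with

$$|f_t(x)-g_t(x)|\le L\|\phi(x)-\phi'(x)\|_2+|h_t(\phi'(x))-h'_t(\phi'(x))|\le(L+1)\varepsilon.$$

Hence the losses of $f$ and $g$ differ by at most $\delta$ at every $(t,x,y)$.

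**• Step 2: Race.** Fix $f^\star\in\mathcal F$ with risk $\mathcal L^\star_{\rm frz}$. For each $g\in\mathcal F_\varepsilon$, set

$$X^g_{ti}=\big(\ell(y_{ti},g_t(x_{ti}))-\delta\big)_+,\qquad Y_{ti}=\ell(y_{ti},f^\star_t(x_{ti})).$$

Their sums over $(t,i)$ have means $a_g\ge n(\mathcal L(g)-\delta)$ and $b=n\mathcal L^\star_{\rm frz}$. Call $g$ *bad* if $\sqrt{a_g}>\sqrt b+\sqrt{D_\varepsilon+\tau}$. This condition does not depend on the sample. By Lemma 7 and a union bound, with probability at least $1-e^{-\tau}$ no bad $g$ has $\sum X^g_{ti}\le\sum Y_{ti}$.

On this event, let $g$ be a neighbor of $\hat f$. Step 1 and $\ell\ge0$ give $X^g_{ti}\le\ell(y_{ti},\hat f_t(x_{ti}))$, so

$$\sum_{t,i}X^g_{ti}\le n\widehat{\mathcal L}(\hat f)\le n\widehat{\mathcal L}(f^\star)=\sum_{t,i}Y_{ti}.$$

Thus $g$ is not bad, and

$$\mathcal L(\hat f)\le\mathcal L(g)+\delta\le\frac{a_g}n+2\delta\le\Big(\sqrt{\mathcal L^\star_{\rm frz}}+\sqrt{(D_\varepsilon+\tau)/n}\Big)^2+2\delta.\qquad∎$$

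### A.2 Proof of Corollary 4

The claim is vacuous unless $\tau>\log2>2/3$. Take $\varepsilon=1/(\Gamma(L+1)n)$ in (1), so that $D_\varepsilon=D$. The last term of (1) is then $2/n\le3B(D+\tau)/n$, and expanding the square gives the bound. For arbitrary $B>0$, apply the case $B=1$ to $\ell/B$. ∎

### A.3 Normalization of the Loss

This example is not used in any proof. It shows that the definition of $D$ with $\Gamma$ in place of $\Gamma/B$ cannot serve for all $B>0$, whatever the absolute constant $C$.

Take $T=1$ and $y=0$, and let $x$ be uniform on the standard basis of $\mathbb R^{2N}$. Let $\phi_{\rm frz}$ be the identity and $\Phi_{\rm new}=\{0\}$. The heads are $z\mapsto\langle v,z\rangle$ with $v\in\{0,1\}^{2N}$, so we may take $L=\sqrt{2N}$ and $\bar C=2$, with $\mathcal C(\mathbf H)\le2N$. Use the loss $B\min(|y-\hat y|,1)$ with $\Gamma=B=1/(2(L+1)N)$.

Then $D=0$ and $\mathcal L^\star_{\rm frz}=0$, so the unnormalized bound at $\tau=1$ would be $CB/N$. But the indicator $v$ of the unseen coordinates solves (CRL) and always has risk at least $B/2$. This violates the bound once $N>2C$.

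## Appendix B. Proof of Theorem 6

Condition on the data of tasks $1,\dots,t-1$. Apply Theorem 3 to task $t$ alone, with frozen map $\phi^{t-1}$ and $\varepsilon=1/(\Gamma(L+1)N)$. Since risks lie in $[0,1]$, with probability at least $1-e^{-\tau}$,

$$\mathcal L_t(h^t,\phi^t)-R_t(\phi^{t-1})\le\min(1,\,2\sqrt u+u)\le3\sqrt u.\tag{3}$$

By a union bound, (3) holds for all $t\in[T]$ with probability at least $1-Te^{-\tau}$. On this event, define

$$e_t=\mathcal L_t(h^t,\phi^t)-\mathcal L^{\star,t}_{\rm seq},\qquad A_t=\frac1t\sum_{j=1}^te_j,\qquad A_0=0,\qquad\beta=\varepsilon_0+3\sqrt u.$$

Assumption 1 and $\min_h\mathcal L_j(h,\phi^j)\le\mathcal L_j(h^j,\phi^j)$ give

$$R_t(\phi^{t-1})-\mathcal L^{\star,t}_{\rm seq}\le\varepsilon_0+A_{t-1}$$

for $t\ge2$. This also holds for $t=1$, where the left side is zero. Adding (3) gives $e_t\le A_{t-1}+\beta$, and therefore

$$A_t-A_{t-1}=\frac{e_t-A_{t-1}}t\le\frac\beta t.$$

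Summing over $t$ yields $A_T\le\beta(1+\log T)$, which is (2). ∎
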